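\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\T}{^{\top}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Mat}{Mat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ptr}{ptr}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Thresholds for Tensor Unfolding\\ in Gaussian Multi-Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

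\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of a hidden subspace from $n$ Gaussian inputs in dimension $d$ whose labels depend only on that subspace. When the generative exponent $k$ equals two, the sample size at which spectral estimators start to work is known exactly. For $k\ge3$, only its order $d^{k/2}$ was known. We determine the exact threshold of Hermite tensor unfolding for every $k$, every fixed number of indices and every shape of the unfolding. Below it, no preprocessing of the labels by a scalar or matrix-valued step function produces an outlier. Above it, an explicit preprocessing produces an informative eigenvector, and for $k\ge3$ a further $o(n)$ samples turn this eigenvector into a consistent estimate of a hidden direction. We also obtain the limiting spectrum, a deterministic equivalent and the overlap. The best shape depends on the link: the most balanced unfolding is optimal for single-index models, and the least balanced one is optimal for parities.
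\end{abstract}

\section{Introduction}

In the Gaussian multi-index model, one observes $n$ independent copies of a pair
\begin{equation}\label{eq:model}
x\sim\mathcal N(0,I_d),\qquad y\sim p(\,\cdot\mid z),\qquad z:=W\T x .
\end{equation}
The unknown matrix $W\in\R^{d\times r}$ has orthonormal columns. The number of indices $r$ and the \emph{link} $p$ stay fixed as $d\to\infty$. The difficulty of finding the \emph{index space} $\cW:=\operatorname{range}(W)$ is governed by the \emph{generative exponent}, which is the least $k\ge1$ such that
\[
\zeta(y):=\E[h_k(z)\mid y]
\]
is not almost surely zero. Here $h_k$ is the normalized Hermite tensor of order $k$, and we assume $2\le k<\infty$. An \emph{unfolding estimator} reshapes the tensors $h_k(x_i)$ into matrices, weights them by functions of the labels and extracts a leading eigenvector. We seek the exact number of samples at which such an estimator becomes informative.

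\subsection{Motivation}

Model~\eqref{eq:model} is a standard setting for the theory of feature learning. It includes phase retrieval, generalized linear models, parities in an unknown basis and neural networks whose first layer has bounded width. Local methods can be slow on these problems, because a random starting point is nearly orthogonal to $\cW$. Spectral estimators are the usual way of obtaining a first correlated direction.

Using one requires two design choices: how to preprocess the labels and, for higher-order tensors, how to split the indices between rows and columns. Bounds that hold up to constants cannot decide between these choices, since many of them give the same order $d^{k/2}$. A sharp threshold can.

\subsection{State of the Art}

For $k=2$, the relevant regime is $n\asymp d$ and the theory is precise. With a single index, \citet{LL20} found the phase transition of $\sum_iT(y_i)x_ix_i\T$, \citet{MM19} found the preprocessing with the smallest threshold, and \citet{LAL19} optimized the overlap. With several indices, \citet{Tro25} computed the weak recovery threshold of approximate message passing. The corresponding spectral transitions were studied by \citet{KZM25}, \citet{Def25} and \citet{KMP26}.

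For $k\ge3$, the known results give orders of magnitude. \citet{DPLB24} introduced the generative exponent and showed that a partial trace estimator succeeds with $O(d^{k/2})$ samples, together with statistical query and low-degree evidence that this exponent is optimal. \citet{DLB25} extended this to multi-index models, using a kernel U-statistic built from the $d\times d^{k-1}$ unfolding of $h_k$. Other unfoldings, of harmonic or Hermite tensors, were analyzed by \citet{JKMS25}, \citet{LM26} and \citet{Bru26}. These guarantees involve unspecified constants or logarithmic factors.

Sharp results do exist in Tensor PCA, where the noise is a Gaussian tensor \citep{MR14}. They are due to \citet{BHH23} and \citet{FD23} for independent entries, and to \citet{SMG26} for the square unfolding of symmetric noise. They do not transfer to~\eqref{eq:model}. An empirical Hermite tensor has order $d^k$ entries but is built from only $n\asymp d^{k/2}$ vectors, and the spectrum of its square unfolding is not semicircular.

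To our knowledge, the sharp theory available for $k=2$ has thus had no counterpart for any $k\ge3$, even with a single index.

\subsection{Contributions}

We provide this counterpart. Fix a shape $a+b=k$ with $1\le a\le b$, write $\Mat_a$ for the unfolding with $a$ row indices, and set
\begin{equation}\label{eq:nstar}
n_a^\star:=\frac{\sqrt{a!\,b!}}{k!}\;
\frac{d^{k/2}}{\bigl\|\E[\Mat_a\zeta(y)\otimes\Mat_a\zeta(y)]\bigr\|}.
\end{equation}
Suppose that $n/n_a^\star\to\tau$. If $\tau\le1$, the leading eigenvalue sticks to the bulk for every preprocessing in the class of Section~\ref{sec:est}. If $\tau>1$, an explicit preprocessing creates an outlier whose eigenvector correlates with the index space (Theorem~\ref{thm:threshold}). For $k\ge3$, this correlation can be raised to $1-o(1)$ with a vanishing fraction of additional samples (Corollary~\ref{cor:exact}). For each preprocessing, we also describe the limiting spectrum, the outlier and the overlap (Theorems~\ref{thm:DE} and~\ref{thm:top}). At $k=2$, formula~\eqref{eq:nstar} reduces to the known thresholds of \citet{MM19} and \citet{Tro25}.

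The proof has two parts. First, we restrict the unfolding to symmetric tensors and show that terms which contract only some of the indices are negligible. This restriction, and the use of Cauchy--Schwarz on tensor slices to discard such terms, appear for Gaussian noise in \citet{SMG26}. For long unfoldings, Cauchy--Schwarz alone is too weak, and we also control other reshapings of the empirical tensor.

Second, we exclude spurious outliers. Quadratic forms in Hermite tensors fluctuate at relative order $d^{-1/2}$, which is much larger than for independent coordinates in the same dimension. We therefore add the samples one at a time under a moving barrier \citep{BSS12,SV13}, with a matrix-valued version of the regularity shift of \citet{CT18}. The same recursion gives the deterministic equivalent by the method of characteristics \citep[see][]{vSW19}.

Section~\ref{sec:prelim} introduces the estimators and the tools. Section~\ref{sec:main} contains the results and two examples, and Section~\ref{sec:disc} discusses their scope. The spectral results are proved in Appendix~\ref{app:proofs}, and exact recovery in Appendix~\ref{app:exact}.

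\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the Loewner order. For a matrix $M$ on $\R^m\otimes\R^N$, the normalized partial trace is $\ptr M:=N^{-1}(\mathrm{id}\otimes\tr)M\in\R^{m\times m}$. Matrix error terms are measured in operator norm.

Limits are taken as $d\to\infty$, and are in probability for random quantities. Constants never depend on $d$. An event has \emph{high} probability if its probability tends to one, and \emph{overwhelming} probability if it fails with probability $O(d^{-D})$ for every $D$. We write $X\lesssim Y$ if, for every $\varepsilon>0$, $X\le d^\varepsilon Y$ with overwhelming probability. At step $i$, a quantity is \emph{predictable} if it depends only on the first $i-1$ samples, and $\E_i$ denotes expectation given those samples.

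\subsection{Hermite Tensors}

The space $\Sym^j(\R^d)$ of symmetric tensors has dimension $N_j=\binom{d+j-1}{j}\sim d^j/j!$. In its standard orthonormal basis, the coordinates of $h_j(x)$ are the orthonormal Hermite polynomials of total degree $j$. Hence $\E[h_jh_j\T]=I$. For $X\in\Sym^{s+t}(\R^d)$, we view $\Mat_sX$ as a map from $\Sym^t(\R^d)$ to $\Sym^s(\R^d)$. This is the symmetric unfolding of \citet{SMG26}.

For $s\le t$, the Wick product formula \citep[Chapter~3]{Jan97} gives, as bilinear forms on symmetric tensors,
\begin{equation}\label{eq:wick}
h_sh_t\T=\sum_{j=0}^{s}c_j\,\Mat_{s-j}(h_{s+t-2j})\otimes I_{d^j}.
\end{equation}
The constants $c_j$ depend only on $s,t,j$. One has $c_0=\binom{s+t}{s}^{1/2}$, and $c_s=1$ if $s=t$.

\begin{lemma}[Partial Contractions]\label{lem:contr}
Let $M\in\R^{N_s\times N_t}$, and let $\Tr_jM$ be the tensor obtained by contracting $j$ row indices with $j$ column indices. Then $h_s\T Mh_t=\sum_jc_j\langle\Tr_jM,h_{s+t-2j}\rangle$, and the $j$th term has $L^2$ norm at most
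\[
c_j\|\Tr_jM\|_F\le c_j\,d^{j/2}\|M\|_F .
\]
In particular, $h_s\T Mh_s$ has mean $\tr M$ and variance $O(d^{s-1}\|M\|_F^2)$.
\end{lemma}

\begin{proof}
Use~\eqref{eq:wick}. Each entry of $\Tr_jM$ is a sum of $d^j$ entries of $M$, and these sums involve disjoint sets of entries. Apply Cauchy--Schwarz to each.
\end{proof}

Fix $a+b=k$ with $1\le a\le b$, and put
\[
N:=N_a,\qquad\phi:=h_a(x),\qquad\psi:=h_b(x),\qquad
H(x):=\tbinom ka^{1/2}\Mat_ah_k(x),\qquad G(y):=\E[H(x)\mid y].
\]
Let $P_j$ project $\Sym^j(\R^d)$ onto $\Sym^j(\cW)$, and let $\Pi_j$ project it onto the orthogonal complement of $\Sym^j(\cW^\perp)$. Their ranks are $O(1)$ and $O(N_j/d)$. Identifying $\cW$ with $\R^r$, one has $\E[h_j(x)\mid z]=h_j(z)$. Thus $G=P_aGP_b$, and we identify $G(y)$ with the fixed-size matrix $\binom ka^{1/2}\Mat_a\zeta(y)$, which depends only on the link.

\begin{lemma}[Conditional Isotropy]\label{lem:iso}
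If $a=b$, then $\E[\phi\phi\T\mid y]=I+G(y)$. If $a<b$, then $\E[\phi\phi\T\mid y]=I$, $\E[\phi\psi\T\mid y]=G(y)$, and $\E[\psi\psi\T\mid y]-I$ is supported on the range of $\Pi_b$.
\end{lemma}

\begin{proof}
The three identities follow from~\eqref{eq:wick}, since $\E[h_j(x)\mid y]=0$ for $1\le j<k$. Let $x^\perp$ be the projection of $x$ on $\cW^\perp$, which is independent of $(z,y)$. The vector $(I-\Pi_b)\psi=h_b(x^\perp)$ is isotropic. It is also orthogonal to all polynomials of degree less than $b$ in $x^\perp$, and these include the coordinates of $\Pi_b\psi$.
\end{proof}

\subsection{Unfolding Estimators}\label{sec:est}

\begin{definition}[Preprocessing]
Fix $m\ge1$ and a measurable partition of the label space into $L$ cells, with probabilities $p_1,\dots,p_L>0$. A \emph{preprocessing} consists of a symmetric matrix $T_0\in\R^{m\times m}$ and a step function on this partition with values in $\R^{m\times m}$. The step function is $T(y)=T(y)\T$ if $a=b$, and $K(y,y')=K(y',y)\T$ if $a<b$. None of these objects depends on $d$.
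\end{definition}

The associated symmetric matrix on $\R^m\otimes\Sym^a(\R^d)$ is
\begin{equation}\label{eq:A}
A:=T_0\otimes I+
\begin{cases}
\displaystyle\frac1N\sum_{i}T(y_i)\otimes H(x_i)&\text{if }a=b\text{ (square)},\\[3mm]
\displaystyle\frac1{NN_b}\sum_{i\ne j}K(y_i,y_j)\otimes H(x_i)H(x_j)\T&\text{if }a<b\text{ (long)}.
\end{cases}
\end{equation}
For $k=2$ and $m=1$, this is the classical spectral estimator up to a shift. For $a=1<b$ and $m=1$, it is the U-statistic of \citet{DLB25} with a step kernel.

Let $\hat\lambda$ be the largest eigenvalue of $A$ and $\hat v$ a corresponding unit eigenvector. We put $P:=I_m\otimes P_a$ and $\Pi:=I_m\otimes\Pi_a$, and call $\|P\hat v\|^2$ the \emph{overlap}. We work in the regime
\begin{equation}\label{eq:regime}
\alpha_d:=\frac{n}{\sqrt{N_aN_b}}\longrightarrow\alpha\in(0,\infty),\qquad
\tau:=\alpha\,\|\E[G(y)\otimes G(y)]\|=\lim\frac{n}{n_a^\star}.
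\end{equation}

\subsection{Tools from Random Matrix Theory}

The first tool is the equivalence of moments of Gaussian polynomials \citep[Chapter~5]{Jan97}. We use it, often without comment, to bound moments of products.

\begin{lemma}[Hypercontractivity]\label{lem:hyper}
A polynomial $f(x)$ of bounded degree satisfies $\|f\|_{L^q}\le C_q\|f\|_{L^1}$ for every $q<\infty$. Consequently, $|f|\lesssim\|f\|_{L^1}$. If also $f\ge0$, and $M(x)\succeq0$ is a matrix polynomial of bounded degree, then $\E[fM]\preceq C\,\E[f]\,\E[M]$.
\end{lemma}

The second is the matrix Freedman inequality \citep[Corollary~1.3]{Tro11}. Consider a $d_1\times d_2$ martingale started at zero, whose increments have norm at most $\rho$ and whose two predictable quadratic variations have norm at most $\sigma^2$. The probability that its norm ever reaches $t$ is at most $(d_1+d_2)\exp(-t^2/(2\sigma^2+2\rho t/3))$.

\begin{lemma}[Polynomial Martingales]\label{lem:freedman}
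For $i\le n$, let $X_i=\sum_lf_l(y_i)M_{i,l}(x_i)$ be a sum of boundedly many terms, where $|f_l|\le1$ and each $M_{i,l}$ is a matrix polynomial of bounded degree with predictable coefficients. Assume that $n$ and both matrix dimensions are at most polynomial in $d$, and that the smaller dimension is $O(n)$. If $v$ is deterministic and
$\|\E_iM_{i,l}M_{i,l}\T\|+\|\E_iM_{i,l}\T M_{i,l}\|\lesssim v$
uniformly in $i,l$, then
\[
\max_{i\le n}\Bigl\|\sum_{j\le i}(X_j-\E_jX_j)\Bigr\|\lesssim\sqrt{nv}.
\]
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. After multiplying by predictable indicators, we may assume that the second moments are at most $w:=d^\varepsilon v$. Then $\E_i\|M_{i,l}\|_F^2=O(nw)$. By Lemma~\ref{lem:hyper}, truncation at $\|X_i\|_F\le d^\varepsilon\sqrt{nw}$ changes no term with overwhelming probability. It changes each conditional mean by $O(d^{-D}\sqrt{nw})$ for every $D$. Apply Freedman's inequality with $t=d^{2\varepsilon}\sqrt{nw}$.
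\end{proof}

The last tool is an inequality of \citet{Haa85}, whose short proof we recall.

\begin{lemma}[Tensor Cauchy--Schwarz]\label{lem:CS}
Square-integrable random matrices $B$ and $J$ satisfy
$\|\E[B\otimes J]\|^2\le\|\E[B\otimes B]\|\,\|\E[J\otimes J]\|$.
\end{lemma}

\begin{proof}
The matrix $B\otimes J$ represents the map $X\mapsto BXJ\T$. If $\|X\|_F=\|Y\|_F=1$, singular value decompositions give $X=X_1X_2\T$ and $Y=Y_1Y_2\T$ with $\|X_iX_i\T\|_F=\|Y_iY_i\T\|_F=1$. Then $\langle Y,BXJ\T\rangle=\langle Y_1\T BX_1,Y_2\T JX_2\rangle$. Moreover,
\[
\E\|Y_1\T BX_1\|_F^2=\langle Y_1Y_1\T,\E[BX_1X_1\T B\T]\rangle\le\|\E[B\otimes B]\|,
\]
and likewise for $J$. The scalar Cauchy--Schwarz inequality concludes.
\end{proof}

\section{Main Results}\label{sec:main}

We first simplify the matrix~\eqref{eq:A}, then describe its spectrum, and finally optimize over the preprocessing. Assumption~\eqref{eq:regime} is in force throughout.

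\subsection{Rank-One Reduction}

By~\eqref{eq:wick}, $H(x)$ differs from $\phi\psi\T$ by contraction terms. Their only effect on $A$ is a deterministic shift. For $0\le i\le n$, let
\[
A_i:=\frac1N\sum_{j\le i}T(y_j)\otimes\phi_j\phi_j\T
\qquad\text{or}\qquad
A_i:=\frac1{NN_b}\sum_{\substack{j,j'\le i\\ j\ne j'}}\langle\psi_j,\psi_{j'}\rangle\,K(y_j,y_{j'})\otimes\phi_j\phi_{j'}\T
\]
in the square and long cases respectively.

\begin{proposition}[Rank-One Reduction]\label{prop:red}
One has $\|A-T_1\otimes I-A_n\|\to0$, where $T_1:=T_0-\alpha\E[T(y)]$ if $a=b$, and $T_1:=T_0$ if $a<b$.
\end{proposition}

\subsection{Deterministic Equivalent}

Call an $m\times m$ matrix $S$ \emph{admissible} if $S\succ0$ and, in the square case, $S^{-1}\succ T(y)$ on every cell. Let $y'$ be an independent copy of $y$. The following notation covers both cases.
\[
\begin{array}{c|c|c|c|c}
&\nu&B&J&R(S)\\ \hline
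a=b&\alpha&T(y)(I-ST(y))^{-1}&G(y)&T_0+\alpha\,\E[B-T(y)]\\
a<b&\alpha^2&K(y,y')&G(y)G(y')\T&T_0+\alpha^2\,\E[BSB\T]
\end{array}
\]
In both cases, the derivative of $R$ at $S$ is $R_S'(X)=\nu\E[BXB\T]$. We call an admissible $S$ \emph{stable} if $R'_S(X)\prec S^{-1}XS^{-1}$ for some $X\succ0$. The signal enters through the symmetric matrix
\[
\Xi(S):=\nu\,\E[B\otimes J],
\]
which is supported on the range of $P$.

\begin{theorem}[Deterministic Equivalent]\label{thm:DE}
For every preprocessing, there is a compactly supported measure $\mu$ on $\R$, with positive semidefinite $m\times m$ values and total mass $I$, with the following properties. Write $\lambda_+:=\max\operatorname{supp}\mu$.
\begin{enumerate}
\item The empirical spectral distribution of $A$ converges weakly to $m^{-1}\tr\mu$.
\item For real $u$, the equation
\begin{equation}\label{eq:dyson}
S^{-1}+R(S)=uI
\end{equation}
has a stable solution if and only if $u>\lambda_+$. That solution is unique and equals $S(u):=\int(u-t)^{-1}\mu(\mathrm dt)$.
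\item For $u>\lambda_+$, let $F(u)$ be the restriction of $S(u)^{-1}\otimes I-\Xi(S(u))$ to the range of $P$. If $F(u)\succ0$, then for all deterministic unit vectors $e,e'$,
\[
e\T\Bigl[(uI-A)^{-1}-\bigl(S(u)^{-1}\otimes I-\Xi(S(u))\bigr)^{-1}\Bigr]e'\longrightarrow0 .
\]
\end{enumerate}
\end{theorem}

For $m=1$, the bulk is a shifted generalized Marchenko--Pastur law in the square case and a semicircle law in the long case. It depends on the link only through the distribution of $y$.

\subsection{Phase Transition}

The fixed-size matrix $F$ determines the leading eigenpair.

\begin{theorem}[Leading Eigenpair]\label{thm:top}
One has $\hat\lambda\to\lambda_\star:=\inf\{u>\lambda_+:F(u)\succ0\}$. If $\lambda_\star>\lambda_+$, then
\[
F(\lambda_\star)P\hat v\to0\qquad\text{and}\qquad(P\hat v)\T F'(\lambda_\star)P\hat v\to1 .
\]
In that case, the overlap is at least $\|F'(\lambda_\star)\|^{-1}-o(1)$. If $\ker F(\lambda_\star)$ is spanned by a unit vector $e$, the overlap converges to $1/(e\T F'(\lambda_\star)e)$.
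\end{theorem}

Optimizing over the preprocessing gives our main result.

\begin{theorem}[Sharp Threshold]\label{thm:threshold}
Let $k\ge2$, $1\le a\le k/2$ and $n/n_a^\star\to\tau\in(0,\infty)$.
\begin{enumerate}
\item If $\tau\le1$, then $\hat\lambda\to\lambda_+$ for every preprocessing.
\item If $\tau<1$ and $\mu$ has no atom at $\lambda_+$, then $\|P\hat v\|\to0$. If $\tau<1$ and $S(u)$ stays bounded as $u\downarrow\lambda_+$, then also $\|\Pi\hat v\|\to0$.
\item If $\tau>1$, there is a preprocessing with $\lambda_\star>\lambda_+$. Its overlap is bounded away from zero with high probability.
\end{enumerate}
\end{theorem}

\begin{remark}[Optimal Preprocessing]\label{rem:opt}
Let $\bar G$ be the conditional expectation of $G$ given the cell of $y$. In part~3, one can take a sufficiently fine partition, $m=\dim\Sym^a(\R^r)$, and
\[
T(y)=c\,\bar G(y)\bigl(I+c\,\bar G(y)\bigr)^{-1}\qquad\text{or}\qquad K(y,y')=c\,\bar G(y)\bar G(y')\T ,
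\]
with $T_0$ chosen so that $R(I)=0$. The constant $c\in(0,1)$ is given in Appendix~\ref{app:threshold}. The first formula has the form found for $k=2$ by \citet{MM19} and \citet{Def25}.
\end{remark}

\begin{remark}[Edge Conditions]
An atom at $\lambda_+$ means that a positive fraction of the eigenvalues are asymptotically tied at the edge, so that no leading eigenvector is singled out. For $m=1$, both conditions in part~2 hold as soon as $T$ takes a positive value or $K\ne0$. Indeed, admissibility bounds $S$ in the first case and stability bounds it in the second. The conclusion $\Pi\hat v\to0$ says that, asymptotically, no mode of the tensor $\hat v$ has any weight on $\cW$.
\end{remark}

For $k\ge3$, the threshold for a nonzero overlap also suffices for consistent estimation.

\begin{corollary}[Exact Recovery]\label{cor:exact}
Let $k\ge3$ and $\lambda_\star>\lambda_+$. From $\hat v$ and $2\lceil d^{k/2-1/4}\rceil=o(n)$ fresh samples, one can compute in polynomial time a unit vector $\hat w\in\R^d$ with $\|W\T\hat w\|\to1$. In particular, for a known link and any $\varepsilon>0$, such a vector can be computed from $(1+\varepsilon)\min_an_a^\star$ samples.
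\end{corollary}

\subsection{Examples}

\begin{example}[Single-Index Models]
If $r=1$, then $\zeta$ is scalar and
\[
n_a^\star=\frac{\sqrt{a!\,b!}}{k!\;\E[\zeta^2]}\,d^{k/2}.
\]
This is smallest at $a=\lfloor k/2\rfloor$. Suppose that $y$ takes finitely many values and $\tau>1$. In the square case, take $T=G/(\tau+G)$. The point $S=1$ is then stable and makes $F$ vanish. In the long case, take $K=G(y)G(y')$, for which the same is true of $S=\tau^{-2}$. Computing $F'=(\mathrm dF/\mathrm dS)/(\mathrm du/\mathrm dS)$ gives, respectively,
\[
\|P\hat v\|^2\to\frac{\tau-1}{\tau+\E[G^3]/\E[G^2]}
\qquad\text{and}\qquad
\|P\hat v\|^2\to1-\tau^{-2}.
\]
\end{example}

\begin{example}[Parities]
Let $r=k$ and $y=\operatorname{sign}(z_1\cdots z_k)$. Among the Hermite polynomials of degree at most $k$, only $z_1\cdots z_k$ correlates with $y$, and its conditional mean is $(2/\pi)^{k/2}y$. Hence $G(y)$ is $(2/\pi)^{k/2}y$ times the partial isometry that sends each $b$-subset of $\{1,\dots,k\}$ to its complement. It follows that
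\[
n_a^\star=\frac{(\pi/2)^k}{\sqrt{a!\,b!}}\,d^{k/2},
\]
which is smallest at $a=1$.
\end{example}

The two examples rank the shapes in opposite orders. In each, the worst shape costs a factor $\bigl(\binom{k}{\lfloor k/2\rfloor}/k\bigr)^{1/2}$ more samples than the best, and this factor grows exponentially with $k$.

\section{Discussion}\label{sec:disc}

Formula~\eqref{eq:nstar} extends the sharp theory of spectral estimators from $k=2$ to every generative exponent. Square and long unfoldings have different bulk laws, but their thresholds have the same form. In both cases, stability bounds $\E[B\otimes B]$ after normalization, an outlier requires $\E[B\otimes J]$ to be large, and Lemma~\ref{lem:CS} compares the two.

The lower bound concerns the estimators~\eqref{eq:A} and is not a claim about all polynomial-time algorithms. In Tensor PCA, larger matrices lower the threshold at the price of a longer running time \citep{WEM19,KX26}, and a similar tradeoff is plausible here. We have also kept the preprocessing fixed and finitely valued, and we do not treat the subcritical overlap at the endpoint $\tau=1$.

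Finally, our results describe the emergence of the first direction of $\cW$. Recovering the whole space may take several rounds, each conditioning on the directions already found \citep{DLB25}. The sharp sample complexity of that procedure is a natural next question.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Reshapings of the Empirical Tensor}

In this subsection $a<b$, so that $N/n$ and $n/N_b$ are $O(d^{-1/2})$. Let $\xi_i:=e_l\otimes\phi_i\in\R^{LN}$, where $l$ is the cell of $y_i$, and let
\[
Y_i:=\frac1{\sqrt{nN_b}}\sum_{j\le i}\xi_j\psi_j\T .
\]
By Lemma~\ref{lem:iso}, $\E[\xi\xi\T]=\diag(p)\otimes I$, and $\E[\xi\psi\T]=\E[\xi\psi\T]P_b$ has bounded Frobenius norm. For a matrix $M$ with $N_b$ columns and $1\le j\le b$, define
\[
\|M\|_{(j)}:=\sup\bigl\{\|M(\,\cdot\otimes w)\|_F:\ w\in(\R^d)^{\otimes j},\ \|w\|=1\bigr\}.
\]
This is the operator norm of the reshaping of $M$ that keeps only $j$ column indices.

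\begin{lemma}[Reshapings]\label{lem:past}
Uniformly in $i\le n$ and $1\le j\le b$,
\begin{align}
\bigl\|Y_iY_i\T-\tfrac in\diag(p)\otimes I\bigr\|+\|Y_i\Pi_b\|^2&\lesssim d^{-1/4},\label{eq:Y1}\\
\bigl\|\sqrt{N_b/n}\;Y_iP_b-\tfrac in\E[\xi\psi\T]\bigr\|&\lesssim d^{-1/4},\label{eq:Y2}\\
\|Y_i\|_{(j)}^2&\lesssim N/d.\label{eq:Y3}
\end{align}
\end{lemma}

\begin{proof}
Let $\Omega\in\{I,\Pi_b\}$ and $\gamma=Y_{i-1}\Omega\psi_i$. The increment of $Y_i\Omega Y_i\T$ is
\[
\frac{\xi_i\gamma\T+\gamma\xi_i\T}{\sqrt{nN_b}}+\frac{\|\Omega\psi_i\|^2}{nN_b}\,\xi_i\xi_i\T .
\]
Stop the process once $\|Y_{i-1}\|>2$. Lemma~\ref{lem:freedman} applies with $v=N/(nN_b)+N/n^2$, so the martingale part is $\lesssim d^{-1/4}$. The conditional means of the first term sum to $O(\sqrt{n/N_b})$. In $L^2$, one has $\|\psi\|^2/N_b=1+O(d^{-1/2})$ by Lemma~\ref{lem:contr}, and $\|\Pi_b\psi\|^2/N_b=O(1/d)$ by Lemma~\ref{lem:hyper}. The second term therefore has mean $n^{-1}(\diag(p)\otimes I+O(d^{-1/2}))$ if $\Omega=I$, and $O(1/(nd))$ if $\Omega=\Pi_b$. This proves~\eqref{eq:Y1} for the stopped process. It also shows that $\|Y_i\|\le1+o(1)$, so with overwhelming probability the process never stops.

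For~\eqref{eq:Y2}, apply Lemma~\ref{lem:freedman} to $\xi_i\psi_i\T P_b/n$, with $v=N/n^2$.

For~\eqref{eq:Y3}, the reshaped increment is $X=\xi\otimes\Psi/\sqrt{nN_b}$, where $\Psi=\Mat_{b-j}\psi$. For a unit vector $w$, one has $\E\|\Psi w\|^2\le d^{b-j}$. Also $\Psi\Psi\T\preceq\|\psi\|^2I$. For each fixed value of the cell index, Lemma~\ref{lem:hyper} gives
\[
\|\E X\T X\|=O\bigl(N/(nd)\bigr),\qquad\|\E XX\T\|=O(1/n)=O\bigl(N/(nd)\bigr).
\]
The smaller dimension of $X$ is $O(d^{\min(j,k-j)})=O(n)$, and the means sum to $o(1)$ in Frobenius norm. Lemma~\ref{lem:freedman} concludes.
\end{proof}

\subsection{Rank-One Reduction (Proposition~\ref{prop:red})}

\begin{proof}
Write $H(x)=\phi\psi\T-\mathbf 1_{\{a=b\}}I-Z(x)$, where $Z$ collects the nonconstant terms of~\eqref{eq:wick} with $j\ge1$. Then $\E[Z\mid y]=0$. As a vector of tensor entries, each $h_{k-2j}$ has covariance at most $I$. Its second moments are thus bounded by those of a tensor with independent standard Gaussian entries. For a unit vector $e$ and a fixed matrix $M$, this gives
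\begin{equation}\label{eq:Z}
\|\E ZZ\T\|\le Cd^{b-1},\qquad\|\E Z\T Z\|\le Cd^{a-1},\qquad\E\|MZ\T e\|^2\le C\max_j\|M\|_{(j)}^2 .
\end{equation}
To see the last bound, take a singular value decomposition $e=\sum_s\sigma_se_s\otimes w_s$ with $w_s\in(\R^d)^{\otimes j}$. The $j$th term of $Z$ then contributes at most $c_j^2\sum_s\sigma_s^2\|M(\,\cdot\otimes w_s)\|_F^2$.

By Lemma~\ref{lem:freedman}, the partial sums $M_i$ of $Z(x_j)$ over the samples in a given cell satisfy
\begin{equation}\label{eq:Zsum}
\|M_i\|^2\lesssim nN_b/d,\qquad\|M_iP_b\|^2\lesssim nN/d .
\end{equation}
If $a=b$, the first bound and the law of large numbers for $T(y_i)$ prove the claim.

Let $a<b$. Up to transposition and fixed $m\times m$ factors, $A-T_0\otimes I-A_n$ is a sum of boundedly many terms
\[
\frac1{NN_b}\sum_i\mathbf 1_{\{y_i\in\text{cell }l\}}\,X_iM_{i-1}\T,
\qquad M_i=\sum_{j\le i}\mathbf 1_{\{y_j\in\text{cell }l'\}}\,X'_j,
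\]
where $X,X'\in\{\phi\psi\T,Z\}$ and at least one of them is $Z$. We claim that Lemma~\ref{lem:freedman} applies to the sum with $v=nNN_b/d$.

If $X=\phi\psi\T$, both second moments of $XM\T$ are $O(N\|M\|^2)$, and~\eqref{eq:Zsum} applies because $X'=Z$. If $X=Z$, then by~\eqref{eq:Z} they are $O(\max_j\|M\|_{(j)}^2+d^{a-1}\|M\|^2)$. This is $\lesssim v$ by Lemma~\ref{lem:past} when $X'=\phi\psi\T$. It is $\lesssim v$ by~\eqref{eq:Zsum} and $\|M\|_{(j)}^2\le N\|M\|^2$ when $X'=Z$.

After division by $NN_b\asymp n^2$, the martingale part is therefore $\lesssim d^{-1/2}$. The conditional means vanish unless $X=\phi\psi\T$. In that case, Lemma~\ref{lem:iso} shows that they involve $M_{i-1}$ only through $M_{i-1}P_b$. By~\eqref{eq:Zsum}, their total contribution is $\lesssim\sqrt{N/(nd)}$.
\end{proof}

\subsection{Adding One Sample}

Put $\omega:=N/n=O(1)$ and $\Phi_i:=I_m\otimes\phi_i$. In both cases,
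\[
A_i-A_{i-1}=V_iC_iV_i\T/N,\qquad\|C_i\|=O(\sqrt\omega),
\]
with the following definitions, which also introduce a positive linear map $\Theta_i$ and a time scale $s_i$. If $a=b$, set
\[
V_i:=\Phi_i,\qquad C_i:=T(y_i),\qquad\Theta_i(S):=S,\qquad s_i:=i/n .
\]
If $a<b$, split $\gamma:=Y_{i-1}\psi_i$ into blocks $\gamma_1,\dots,\gamma_L\in\R^N$. Let $\Gamma_i:=\alpha_d\sum_lK(l,y_i)\otimes\gamma_l$, and set
\[
V_i:=[\Phi_i\ \ \Gamma_i],\qquad
C_i:=\sqrt\omega\begin{pmatrix}0&I\\ I&0\end{pmatrix},\qquad
\Theta_i(S):=\diag\bigl(S,\eta_i(S)\bigr),\qquad s_i:=(i/n)^2,
\]
where $\eta_i(S):=\frac in\alpha^2\sum_lp_lK(y_i,l)SK(l,y_i)$. Finally, let
\[
\beta_i(\Sigma):=C_i(I-\Sigma C_i)^{-1},\qquad D(S):=(R(S)-T_1)\otimes I+\Xi(S).
\]

We use $\beta_i$ on the domain $\{\Sigma\succeq0:\Sigma^{1/2}C_i\Sigma^{1/2}\prec I\}$. If $\Sigma'$ is in this domain and $0\preceq\Sigma\preceq\Sigma'$, then so is $\Sigma$, because $\Sigma^{1/2}=\Sigma'^{1/2}O$ for a contraction $O$. The derivative of $\beta_i$ is $X\mapsto\beta_iX\beta_i$, so $\beta_i$ is increasing. For admissible $S$, it has norm $O(\sqrt\omega)$ and Lipschitz constant $O(\omega)$ on a fixed neighborhood of $\Theta_i(S)$. If $Q\succ0$ and $\Sigma=V_i\T QV_i/N$ is in the domain, then Woodbury's formula gives
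\begin{equation}\label{eq:woodbury}
\bigl(Q^{-1}-V_iC_iV_i\T/N\bigr)^{-1}=Q+QV_i\,\beta_i(\Sigma)\,V_i\T Q/N\succ0 .
\end{equation}

Call step $i$ \emph{regular} if $a=b$, or if the bounds of Lemma~\ref{lem:past} hold for $Y_{i-1}$ up to a factor $d^{1/100}$. This event is predictable, and all steps are regular with overwhelming probability.

\begin{lemma}[One Step]\label{lem:step}
The following hold uniformly over regular steps, conditionally on the past, for predictable symmetric $M$.
\begin{enumerate}
\item[(a)] If $M\succeq0$, then $\tr(V_i\T MV_i)$ has $L^2$ norm $O(\tr M)$. In particular, $\E_i[V_iV_i\T]\preceq CI$.
\item[(b)] If $\|M\|_F^2=O(N)$, then $V_i\T MV_i/N=\Theta_i(\ptr M)+o(1)$ with overwhelming probability.
\item[(c)] For fixed admissible $S$, one has $\E_i[V_i\,\beta_i(\Theta_i(S))\,V_i\T]/N=(s_i-s_{i-1})D(S)+o(1/n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:hyper}, since $\phi$ and $\gamma$ have bounded covariance. If $a=b$, part (b) follows from Lemmas~\ref{lem:contr} and~\ref{lem:hyper}, and part (c) from Lemma~\ref{lem:iso}. From now on, let $a<b$ and $Y=Y_{i-1}$.

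(b) The entries of $V_i\T MV_i$ are bounded linear combinations of forms $\phi\T M'\phi$, $\phi\T M'\gamma$ and $\gamma\T M'\gamma$, with $M'$ predictable and $\|M'\|_F^2=O(N)$. The first form equals $\tr M'+O(Nd^{-1/2})$ in $L^2$, by Lemma~\ref{lem:contr}.

For the second form, apply that lemma to $M'Y$. The terms with $j<a$ are $O(Nd^{-1/2})$ in $L^2$. For $j=a$, duality and~\eqref{eq:Y3} give
\[
\|\Tr_a(M'Y)\|_F\le\|M'\|_F\,\|Y\|_{(b-a)}=O(Nd^{-1/5}).
\]

For the third form, we may take $M'$ symmetric. Write $M'=M_1+M_2$, where $M_2$ carries the eigenvalues of modulus greater than $d^{1/4}$. The trace norm of $M_2$ is $O(Nd^{-1/4})$, and hence so is the $L^2$ norm of $\gamma\T M_2\gamma$. For $j<b$, the matrix $\rho_j:=\Tr_j(Y\T Y)$ is positive semidefinite, with trace $O(N)$ and operator norm $\|Y\|_{(b-j)}^2$. Since $\pm\Tr_j(Y\T M_1Y)\preceq d^{1/4}\rho_j$, we get from~\eqref{eq:Y3} that
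\[
\|\Tr_j(Y\T M_1Y)\|_F\le d^{1/4}\|\rho_j\|_F=O(Nd^{-1/5}).
\]
By Lemma~\ref{lem:contr}, $\gamma\T M'\gamma$ thus has standard deviation $O(Nd^{-1/5})$. By~\eqref{eq:Y1}, its mean is $\tr(M'YY\T)=\frac in\tr(M'(\diag(p)\otimes I))+o(N)$. These three estimates give the blocks of $\Theta_i(\ptr M)$, and Lemma~\ref{lem:hyper} makes them hold with overwhelming probability.

(c) One has $\beta_i(\Theta_i(S))=C_i+\omega\diag(\eta_i(S),S)+O(\omega^{3/2})$. By (a), the left side of (c), multiplied by $n$, equals
\[
\omega^{-1/2}\,\E_i[\Phi_i\Gamma_i\T+\Gamma_i\Phi_i\T]+\E_i[\eta_i(S)\otimes\phi\phi\T]+\E_i[\Gamma_iS\Gamma_i\T]+o(1).
\]
Let $Y^l$ be the block of $Y$ associated with cell $l$. Lemma~\ref{lem:iso} gives
\[
\E_i[\Phi_i\Gamma_i\T]=\alpha_d\sum_l\E_y\bigl[K(y,l)\otimes G(y)(Y^lP_b)\T\bigr].
\]
By~\eqref{eq:Y2} and $\omega^{-1/2}\sqrt{n/N_b}=\alpha_d$, the first term is $\frac{2i}n\Xi(S)+o(1)$. The second term is $\frac in(R(S)-T_0)\otimes I$, again by Lemma~\ref{lem:iso}. In the third term, that lemma and the bound on $Y\Pi_b$ allow us to replace $\psi\psi\T$ by $I$ at a cost of $o(1)$. By~\eqref{eq:Y1}, $Y^l(Y^{l'})\T=\frac inp_l\delta_{ll'}I+o(1)$. So the third term is also $\frac in(R(S)-T_0)\otimes I+o(1)$. The sum is $\frac{2i}nD(S)+o(1)$, as required.
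\end{proof}

\subsection{Barrier and Characteristics}

Let $S$ be admissible. An \emph{$S$-profile} is a deterministic symmetric matrix $U_0\succeq c_0I$, with $c_0>0$ fixed, such that $U_0-S^{-1}\otimes I$ has bounded norm and rank $o(N)$. Every $S$-profile satisfies $\ptr U_0^{-1}\to S$. We set
\[
U_i:=U_0+s_iD(S).
\]

\begin{lemma}[Barrier]\label{lem:barrier}
For every admissible $S$, every $S$-profile and every $\varepsilon>0$, with high probability $A_i\preceq U_i+2\varepsilon I$ for all $i\le n$.
\end{lemma}

\begin{proof}
Let $\Lambda:=(\tr S+1)/\varepsilon$, and let $\kappa>0$ be a small constant chosen below. We construct predictable shifts $\delta_i\ge0$ such that
\[
Q_i:=\Bigl(U_i+\Bigl(\frac{\varepsilon i}n+\sum_{j\le i}\delta_j\Bigr)I-A_i\Bigr)^{-1}\succ0 .
\]
We stop before step $i$ if it is not regular or if $\ptr Q_{i-1}\not\preceq S+\kappa I$. Otherwise, the step consists of three moves.

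\emph{Regularization.} Let $\delta_i\ge0$ be the least number such that $Q_i':=(Q_{i-1}^{-1}+\delta_iI)^{-1}$ has $\|Q_i'\|_F^2\le\Lambda N$. The derivative in $\delta$ of $\tr(Q_{i-1}^{-1}+\delta I)^{-1}$ is minus the squared Frobenius norm of that inverse. Hence
\begin{equation}\label{eq:reg}
Q_i'\preceq Q_{i-1},\qquad\tr(Q_{i-1}-Q_i')\ge\Lambda N\delta_i .
\end{equation}

\emph{Moving the barrier.} Let $E_i:=(s_i-s_{i-1})D(S)+\varepsilon I/n$ and $\tilde Q:=(Q_i'^{-1}+E_i)^{-1}$. Note that $\|E_i\|\,\|Q_i'\|=O(\sqrt N/n)=o(1)$. For large $d$, it follows that $\tilde Q\succ0$, $\|\tilde Q\|_F^2\le2\Lambda N$ and $\ptr\tilde Q\preceq S+2\kappa I$. Moreover,
\[
Q_i'-\tilde Q=\tilde QE_i(I-\tilde QE_i)^{-1}\tilde Q=\tilde Q\bigl(E_i+o(1/n)\bigr)\tilde Q .
\]

\emph{Adding the sample.} By Lemma~\ref{lem:step}(b), $V_i\T\tilde QV_i/N\preceq\Theta_i(S)+C\kappa I$ with overwhelming probability. We stop if this fails. For small $\kappa$, formula~\eqref{eq:woodbury} and the monotonicity of $\beta_i$ give
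\[
0\prec Q_i\preceq\tilde Q+\tilde QX_i\tilde Q,\qquad
X_i:=V_i\bigl(\beta_i(\Theta_i(S))+C'\kappa\omega I\bigr)V_i\T/N .
\]
By parts (a) and (c) of Lemma~\ref{lem:step}, $\E_iX_i\preceq E_i+(C''\kappa-\varepsilon+o(1))I/n$. The constants $C,C',C''$ do not depend on $\kappa$, so we can fix $\kappa$ with $C''\kappa<\varepsilon/2$. Combining the last two moves, we obtain
\begin{equation}\label{eq:super}
\ptr(Q_i-Q_i')\preceq\Delta_i:=\ptr\bigl(\tilde Q(X_i-\E_iX_i)\tilde Q\bigr).
\end{equation}

The $\Delta_i$, set to zero after stopping, are martingale differences of fixed size. One has $\|\ptr(\tilde QX_i\tilde Q)\|\le C\sqrt\omega\,\tr(V_i\T\tilde Q^2V_i)/N^2$. Lemma~\ref{lem:step}(a) then gives
\[
\sum_i\E\|\Delta_i\|_F^2=O(n\omega/N^2)=O(1/N).
\]
By Doob's inequality, their partial sums tend to zero uniformly. Summing~\eqref{eq:super} shows that, uniformly over the completed steps,
\[
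\ptr Q_i+\sum_{j\le i}\ptr(Q_{j-1}-Q_j')\preceq S+o(1)I .
\]
Every term on the left is positive semidefinite. Hence, with high probability, the construction never stops. Taking traces and using~\eqref{eq:reg} gives $\Lambda\sum_j\delta_j\le\tr S+o(1)$. Thus $\sum_j\delta_j\le\varepsilon$, and $Q_i\succ0$ gives the claim.
\end{proof}

\begin{lemma}[Characteristics]\label{lem:char}
Let $S$ be stable and let $U_0$ be an $S$-profile. There is $c>0$ such that $U_n-A_n\succeq cI$ with high probability. Moreover, for all deterministic unit vectors $e,e'$,
\[
\ptr(U_n-A_n)^{-1}\to S,\qquad e\T\bigl[(U_n-A_n)^{-1}-U_0^{-1}\bigr]e'\to0 .
\]
\end{lemma}

\begin{proof}
Let $X\succ0$ witness stability, and put $S_1=S+\delta X$. For small $\delta>0$, the matrix $S_1$ is admissible. For some $c>0$ and all $s\in[0,1]$, it also satisfies
\[
S_1^{-1}-S^{-1}+s\bigl(R(S_1)-R(S)\bigr)
=-\delta\bigl(S^{-1}XS^{-1}-sR_S'(X)\bigr)+O(\delta^2)\preceq-2cI .
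\]
For small $\delta$, the matrix $U_0':=U_0+(S_1^{-1}-S^{-1})\otimes I-\|\Xi(S_1)-\Xi(S)\|P$ is an $S_1$-profile. By the last display, $U_0'+s_iD(S_1)\preceq U_i-2cI$. Lemma~\ref{lem:barrier}, applied to $S_1$, shows that with high probability $U_i-A_i\succeq cI$ for all $i$.

Now let $Q_i:=(U_i-A_i)^{-1}$ and $\epsilon_i:=\|\ptr Q_i-S\|$. Stop before step $i$ if it is not regular, if $U_{i-1}-A_{i-1}\not\succeq cI$, or if $\epsilon_{i-1}$ exceeds a small constant. Put $\tilde Q:=(U_i-A_{i-1})^{-1}$. By~\eqref{eq:woodbury},
\[
Q_i-Q_{i-1}=\tilde Q\Bigl[V_i\hat\beta_iV_i\T/N-(s_i-s_{i-1})D(S)+O(n^{-2})\Bigr]\tilde Q,
\qquad\hat\beta_i:=\beta_i(V_i\T\tilde QV_i/N).
\]
On the exceptional event of Lemma~\ref{lem:step}(b), replace $\hat\beta_i$ by $\beta_i(\Theta_i(S))$ on the right side. With overwhelming probability this changes no step, and it ensures that
\[
\|\hat\beta_i-\beta_i(\Theta_i(S))\|\le C\omega\bigl(\epsilon_{i-1}+o(1)\bigr).
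\]
By parts (a) and (c) of that lemma, the conditional mean of the right side has norm at most $C(\epsilon_{i-1}+o(1))/n$. By part (a), its partial trace and its bilinear form in $(e,e')$ have conditional variance $O(\omega/N^2)$. These variances sum to $O(1/N)$. Doob's inequality therefore gives, uniformly in $i$,
\[
\epsilon_i+|e\T(Q_i-Q_0)e'|\le o(1)+\frac Cn\sum_{j<i}\epsilon_j .
\]
By Gronwall's inequality, the left side tends to zero uniformly. In particular, with high probability the process never stops.
\end{proof}

\subsection{Deterministic Equivalent (Theorem~\ref{thm:DE})}

We first restate stability. For admissible $S$, let $\tilde B:=S^{1/2}BS^{1/2}$ and $\mathcal K(X):=\nu\E[\tilde BX\tilde B\T]$. After conjugation by $S^{1/2}$, stability says that $\mathcal K(X)\prec X$ for some $X\succ0$. This forces $\mathcal K^j(I)\to0$ geometrically. By Cauchy--Schwarz, $\|\mathcal K^j(Y)\|\le\|\mathcal K^j(I)\|\,\|Y\|$ for every $Y$, so $\mathcal K$ has spectral radius less than one. Conversely, if the spectral radius is less than one, then $X=\sum_{j\ge0}\mathcal K^j(I)$ is a witness. The matrix $\nu\E[\tilde B\otimes\tilde B]$ of $\mathcal K$ is symmetric, because $B$ and $B\T$ have the same law. Hence
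\begin{equation}\label{eq:stable}
S\text{ is stable}\iff\nu\,\|\E[\tilde B\otimes\tilde B]\|<1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:DE}]
Let $\cU$ be the set of $u$ for which~\eqref{eq:dyson} has a stable solution. At a stable point, the derivative of $S\mapsto S^{-1}+R(S)$ is invertible, because $I-\mathcal K$ is. So $\cU$ is open. For large $u$, the map $S\mapsto(uI-R(S))^{-1}$ is a contraction near zero. Its fixed point $u^{-1}I+O(u^{-2})$ is stable, so $\cU$ contains a half-line.

Let $u\in\cU$, with stable solution $S$. Choose $g\ge0$ so that
\[
U_0:=S^{-1}\otimes I-\Xi(S)+gP
\]
is an $S$-profile. By~\eqref{eq:dyson} and Proposition~\ref{prop:red},
\begin{equation}\label{eq:end}
U_n-A_n=uI+gP-A+o(1).
\end{equation}
Let $A^\circ$ be the compression of $A$ to $\ker P$. Lemma~\ref{lem:char} shows that, with high probability, $A$ is bounded above and $A^\circ\preceq(u-c)I$ for some $c>0$. The matrix $-A$ also has the form~\eqref{eq:A}, so $\|A\|$ is bounded with high probability.

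The inverse of $uI+gP-A$ differs from $(uI-A^\circ)^{-1}\oplus0$ by a matrix of bounded rank and norm. Hence $\ptr(uI-A^\circ)^{-1}\to S$. The matrix-valued spectral measures $\ptr\mathbf 1_{(\cdot)}(A^\circ)$ thus have bounded support with high probability, and their Stieltjes transforms converge on a half-line. They therefore converge weakly to a deterministic measure $\mu$ of total mass $I$. Part~1 follows by interlacing. For every $u\in\cU$, the gap below $u$ shows that $u>\lambda_+$ and $S=S(u)$.

It remains to show that $\cU$ is all of $(\lambda_+,\infty)$. Let $(u_1,\infty)$ be its unbounded component, and suppose that $u_1>\lambda_+$. As $u\downarrow u_1$, one has $S(u)\to S(u_1)\succ0$, and $R(S(u))=uI-S(u)^{-1}$ stays bounded. In the square case,
\[
B=S^{-1}\bigl(S^{-1}-T(y)\bigr)^{-1}S^{-1}-S^{-1}.
\]
The finitely many matrices $(S(u)^{-1}-T(y))^{-1}$ are positive definite and have a bounded average, so each stays bounded. Thus $S(u_1)$ is admissible in both cases, and it solves~\eqref{eq:dyson}. Differentiating that equation gives
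\[
S^{-1}XS^{-1}-R_S'(X)=I,\qquad X:=\int(u-t)^{-2}\mu(\mathrm dt)\succ0 .
\]
This identity persists at $u_1$, so $S(u_1)$ is stable. Then $u_1$ belongs to the open set $\cU$, a contradiction. This proves part~2. Part~3 is Lemma~\ref{lem:char} with $g=0$.
\end{proof}

\subsection{Leading Eigenpair (Theorem~\ref{thm:top})}

\begin{proof}
The preceding proof shows that $\lambda_{\max}(A^\circ)\to\lambda_+$. For $u>\lambda_+$, consider the Schur complement on the range of $P$,
\[
F_d(u):=uI-PAP-Y\T(uI-A^\circ)^{-1}Y,\qquad Y:=(I-P)AP .
\]
The matrix $(F_d(u)+gI)^{-1}$ is the corresponding block of $(uI+gP-A)^{-1}$. By~\eqref{eq:end} and Lemma~\ref{lem:char}, it converges to $(F(u)+gI)^{-1}$. Hence $F_d(u)\to F(u)$. Moreover,
\[
F_d'(u)=I+Y\T(uI-A^\circ)^{-2}Y\succeq I,
\]
and $F_d''$ is locally bounded with high probability. So $F_d\to F$ and $F_d'\to F'$ locally uniformly, and $F'\succeq I$.

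For $u>\lambda_{\max}(A^\circ)$, one has $uI-A\succ0$ if and only if $F_d(u)\succ0$. The limit $F(u)$ is positive definite for $u>\lambda_\star$, and it has a negative eigenvalue for $\lambda_+<u<\lambda_\star$. Together with $\hat\lambda\ge\lambda_{\max}(A^\circ)$, this gives $\hat\lambda\to\lambda_\star$.

If $\lambda_\star>\lambda_+$, the eigenvalue equation reads
\[
F_d(\hat\lambda)P\hat v=0,\qquad(I-P)\hat v=(\hat\lambda I-A^\circ)^{-1}YP\hat v .
\]
The condition $\|\hat v\|=1$ becomes $(P\hat v)\T F_d'(\hat\lambda)P\hat v=1$. The remaining claims follow by passing to the limit.
\end{proof}

\subsection{Sharp Threshold (Theorem~\ref{thm:threshold})}\label{app:threshold}

\begin{proof}
Let $\theta:=\nu\|\E[J\otimes J]\|$. In the square case, $\theta=\tau$. In the long case, $\E[J\otimes J]=\E[G\otimes G]\,\E[G\otimes G]\T$, so $\theta=\tau^2$.

\emph{Parts 1 and 2.} Let $u>\lambda_+$ and $S=S(u)$. By Lemma~\ref{lem:CS} and~\eqref{eq:stable}, one has $\nu\|\E[\tilde B\otimes J]\|<\sqrt\theta$. Therefore
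\begin{equation}\label{eq:sub}
S^{-1}\otimes I-\Xi(S)\succ(1-\sqrt\theta)\,S^{-1}\otimes I .
\end{equation}
If $\tau\le1$, then $F(u)\succ0$ for all $u>\lambda_+$, and Theorem~\ref{thm:top} gives part~1.

Let $\tau<1$, and let $e$ be a unit vector in the range of $P$. With high probability,
\[
\langle e,\hat v\rangle^2\le(u-\hat\lambda)\,e\T(uI-A)^{-1}e
\le\frac{(u-\lambda_+)\|S(u)\|}{1-\sqrt\theta}+o(1).
\]
As $u\downarrow\lambda_+$, the numerator tends to $\|\mu(\{\lambda_+\})\|$. Since $P$ has bounded rank, this proves the first claim of part~2.

For the second claim, let $\delta:=(1-\sqrt\theta)/(2\sup_{u>\lambda_+}\|S(u)\|)>0$. By~\eqref{eq:sub}, the matrix $S^{-1}\otimes I-\Xi(S)-\delta\Pi$ is an $S$-profile. Lemma~\ref{lem:barrier} and Proposition~\ref{prop:red} give $A+\delta\Pi\preceq(u+o(1))I$. Evaluating at $\hat v$ yields $\delta\|\Pi\hat v\|^2\le u-\lambda_+ +o(1)$. Now let $u\downarrow\lambda_+$.

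\emph{Part 3.} Let $\bar G$ be as in Remark~\ref{rem:opt}, and let $\bar J$ be built from $\bar G$ as $J$ is from $G$. Since $G$ is square-integrable, finite partitions make $\bar G$ arbitrarily close to $G$ in $L^2$. We can thus arrange that
\[
\bar\theta:=\nu\|\E[\bar J\otimes\bar J]\|>1 .
\]
Take the preprocessing of Remark~\ref{rem:opt} with $c:=\bar\theta^{-3/4}<1$. In the square case, Lemma~\ref{lem:iso} gives $\bar G\succeq-I$. So $T$ is well defined, and $I-T=(I+c\bar G)^{-1}\succ0$.

In both cases, $S=I$ is admissible and gives $B=c\bar J$. It is stable by~\eqref{eq:stable}, because $c^2\bar\theta<1$. Since $R(I)=0$, it solves~\eqref{eq:dyson} at $u=1$. Theorem~\ref{thm:DE} gives $\lambda_+<1$ and
\[
F(1)=I-c\nu\,\E[\bar J\otimes J]=I-c\nu\,\E[\bar J\otimes\bar J].
\]
The matrix $\E[\bar J\otimes\bar J]$ is symmetric. For independent copies $\bar J_i$, its $j$th power has trace $\E[(\tr(\bar J_1\cdots\bar J_j))^2]\ge0$. Taking $j$ large and odd shows that its norm equals its largest eigenvalue. Hence $F(1)$ has the eigenvalue $1-c\bar\theta<0$, and $\lambda_\star>1>\lambda_+$. The overlap is bounded below by Theorem~\ref{thm:top}.
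\end{proof}

\section{Exact Recovery}\label{app:exact}

Contracting $h_k(x)$ with $\hat v$ lowers the order of the tensor from $k$ to $b$ and keeps a signal of constant size. The remaining problem needs far fewer than $d^{k/2}$ samples.

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Condition on $\hat v$, and let $n':=\lceil d^{k/2-1/4}\rceil$. Since $k\ge3$, one has $b\ge2$ and $n'\ge d^{5/4}$. Let $X(x)$ be the reshaping of $(I_m\otimes H(x)\T)\hat v$ into a $d\times md^{b-1}$ matrix. Its entries form a vector of bounded covariance, because $h_k$ is isotropic. For each cell $l$, use a first batch of $n'$ samples to compute
\[
M_l:=\frac1{n'}\sum_i\mathbf 1_{\{y_i\in\text{cell }l\}}X(x_i).
\]
Compute $M_l'$ in the same way from a second batch. Let $\hat w$ be a leading left singular vector of $Z:=\sum_lM_l(M_l')\T$.

Put $G_l:=\E[\mathbf 1_{\{y\in\text{cell }l\}}G(y)]$. The mean $\bar M_l$ of $M_l$ is the reshaping of $(I_m\otimes G_l\T)P\hat v$. Its columns lie in $\cW$ and its Frobenius norm is bounded. With $S=S(\lambda_\star)$, Theorem~\ref{thm:top} gives
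\[
\Xi(S)P\hat v=(S^{-1}\otimes I)P\hat v+o(1),
\]
and the norm of this vector is bounded away from zero with high probability. On the other hand, $\Xi(S)$ is a sum over $l$ of bounded matrices multiplied on the right by $I_m\otimes G_l\T$. Hence $\sum_l\|\bar M_l\|_F^2$ is bounded away from zero. The matrix $\bar Z:=\sum_l\bar M_l\bar M_l\T$ has its range in $\cW$, so $\|\bar Z\|\ge\tr\bar Z/r$ is bounded away from zero too.

Write $M_l=\bar M_l+E_l$ and $M_l'=\bar M_l+E_l'$. The cross terms satisfy
\[
\E\|\bar M_l(E_l')\T\|_F^2=\E\|E_l\bar M_l\T\|_F^2=O(d/n')\to0 .
\]
Lemma~\ref{lem:freedman}, applied to $n'$ samples, gives $\|E_l\|^2\lesssim d^{b-1}/n'$. Given the first batch, both second moments of $E_lX(x)\T$ are $O(d\|E_l\|^2)$. A second application of the lemma gives
\[
\|E_l(E_l')\T\|\lesssim d^{b/2}/n'\le d^{-1/4},
\]
where we used $b\le k-1$. Thus $\|Z-\bar Z\|\to0$, and
\[
\|(I-WW\T)\hat w\|\le\|Z-\bar Z\|/\|Z\|\to0 .
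\]
The last sentence of the corollary follows from part~3 of Theorem~\ref{thm:threshold}, applied with $\tau=1+\varepsilon/2$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Batson et~al.(2012)]{BSS12}
J.~Batson, D.~A. Spielman and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing}, 2012.

\bibitem[Ben~Arous et~al.(2023)]{BHH23}
G.~Ben~Arous, D.~Z. Huang and J.~Huang. Long random matrices and tensor unfolding. \emph{Annals of Applied Probability}, 2023.

\bibitem[Bruna(2026)]{Bru26}
J.~Bruna. The multiscale single-index model: a stylized model for hierarchical feature learning. arXiv:2607.03347, 2026.

\bibitem[Chafa\"{\i} and Tikhomirov(2018)]{CT18}
D.~Chafa\"{\i} and K.~Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. \emph{Probability Theory and Related Fields}, 2018.

\bibitem[Damian et~al.(2024)]{DPLB24}
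A.~Damian, L.~Pillaud-Vivien, J.~D. Lee and J.~Bruna. Computational-statistical gaps in Gaussian single-index models. \emph{COLT}, 2024.

\bibitem[Damian et~al.(2025)]{DLB25}
A.~Damian, J.~D. Lee and J.~Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. Preprint, 2025.

\bibitem[Defilippis et~al.(2025)]{Def25}
L.~Defilippis, Y.~Dandi, P.~Mergny, F.~Krzakala and B.~Loureiro. Optimal spectral transitions in high-dimensional multi-index models. Preprint, 2025.

\bibitem[Feldman and Donoho(2023)]{FD23}
M.~J. Feldman and D.~Donoho. Sharp recovery thresholds of tensor PCA spectral algorithms. \emph{NeurIPS}, 2023.

\bibitem[Haagerup(1985)]{Haa85}
U.~Haagerup. Injectivity and decomposition of completely bounded maps. \emph{Lecture Notes in Mathematics} 1132, Springer, 1985.

\bibitem[Janson(1997)]{Jan97}
S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

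\bibitem[Joshi et~al.(2025)]{JKMS25}
N.~Joshi, H.~Koubbi, T.~Misiakiewicz and N.~Srebro. Learning single-index models via harmonic decomposition. Preprint, 2025.

\bibitem[Kothari and Xu(2026)]{KX26}
P.~K. Kothari and J.~Xu. Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices. \emph{SODA}, 2026.

\bibitem[Kova\v{c}evi\'c et~al.(2025)]{KZM25}
F.~Kova\v{c}evi\'c, Y.~Zhang and M.~Mondelli. Spectral estimators for multi-index models: precise asymptotics and optimal weak recovery. \emph{COLT}, 2025.

\bibitem[Krzakala et~al.(2026)]{KMP26}
F.~Krzakala, P.~Mergny and V.~Piccolo. Spectral phase transitions in Gaussian multi-index models. arXiv:2608.12183, 2026.

\bibitem[Latourelle-Vigeant and Misiakiewicz(2026)]{LM26}
H.~Latourelle-Vigeant and T.~Misiakiewicz. Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959, 2026.

\bibitem[Lu and Li(2020)]{LL20}
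Y.~M. Lu and G.~Li. Phase transitions of spectral initialization for high-dimensional non-convex estimation. \emph{Information and Inference}, 2020.

\bibitem[Luo et~al.(2019)]{LAL19}
W.~Luo, W.~Alghamdi and Y.~M. Lu. Optimal spectral initialization for signal recovery with applications to phase retrieval. \emph{IEEE Transactions on Signal Processing}, 2019.

\bibitem[Mondelli and Montanari(2019)]{MM19}
M.~Mondelli and A.~Montanari. Fundamental limits of weak recovery with applications to phase retrieval. \emph{Foundations of Computational Mathematics}, 2019.

\bibitem[Montanari and Richard(2014)]{MR14}
A.~Montanari and E.~Richard. A statistical model for tensor PCA. \emph{NeurIPS}, 2014.

\bibitem[Srivastava and Vershynin(2013)]{SV13}
N.~Srivastava and R.~Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Annals of Probability}, 2013.

\bibitem[Szwagier et~al.(2026)]{SMG26}
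T.~Szwagier, X.~Mai and J.~H. de~Morais Goulart. A random matrix analysis of symmetric tensor unfolding. arXiv:2611.05137, 2026.

\bibitem[Troiani et~al.(2025)]{Tro25}
E.~Troiani, Y.~Dandi, L.~Defilippis, L.~Zdeborov\'a, B.~Loureiro and F.~Krzakala. Fundamental computational limits of weak learnability in high-dimensional multi-index models. \emph{AISTATS}, 2025.

\bibitem[Tropp(2011)]{Tro11}
J.~A. Tropp. Freedman's inequality for matrix martingales. \emph{Electronic Communications in Probability}, 2011.

\bibitem[von Soosten and Warzel(2019)]{vSW19}
P.~von Soosten and S.~Warzel. Random characteristics for Wigner matrices. \emph{Electronic Communications in Probability}, 2019.

\bibitem[Wein et~al.(2019)]{WEM19}
A.~S. Wein, A.~El~Alaoui and C.~Moore. The Kikuchi hierarchy and tensor PCA. \emph{FOCS}, 2019.

\end{thebibliography}

\end{document}
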